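# Towards an elementary analysis of overparameterized meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Gulluk, Narang, Oymak and Fazel study a meta-learner that estimates the task covariance by the method of moments and uses the estimate to shape the features of a few-shot problem. Their main theorem bounds the excess risk of the two phases combined. Its proof passes through an operator norm bound, obtained from a truncated matrix Bernstein inequality. We show that no matrix concentration is needed. The risk is affine in the covariance, and the moment inequality for an average of independent variables, used twice, gives a bound that implies theirs at all sample sizes. Separately, we give a short self-contained proof of the operator norm bound. That bound needs corrections as printed, which we show to be necessary.

## 1. Introduction

Earlier regression tasks reveal which directions are likely to matter in a new one. In the scheme of Sun et al., cited below as [S], this information is collected in a moment estimator $\hat M$ with mean $M$. The learner then picks the representation that would minimize the few-shot risk if $\hat M$ were the true task covariance.

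We take the main theorem of [S] to be its end-to-end guarantee, S-Theorem 4. (The prefix S marks numbering in [S].) Almost all the work behind it goes into S-Theorem 1, a bound on $\|\hat M-M\|$. That proof controls all task vectors uniformly and splits each summand into signal, cross and noise terms. It computes a tail bound and a matrix variance for each term, truncates, and applies matrix Bernstein. A second Bernstein argument handles the sampling of tasks. We ask two questions.

**Q1:** Does the end-to-end guarantee need the operator norm?

**Q2:** When the operator norm is wanted for its own sake, is there a short route to it?

**Contributions:**

- **Few-shot learning.** The answer to Q1 is no. The risk is controlled by Euclidean norms of blocks of $\hat M-M$, and these follow from Khintchine's and Hölder's inequalities. The resulting Theorem 2 implies S-Theorem 4 as printed. It also covers a learner who does not know the task eigenbasis. The whole proof is Sections A.1, A.2 and B.
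- **Representation learning.** For Q2, one convexity step removes the labels from the estimator. Both sources of error then reduce to a single Gaussian estimate, which we prove directly (Theorem 1).

**Notation:** $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ is the operator norm. We write $[\xi]_p=(\mathbb E|\xi|^p)^{1/p}$. For an index set $J$, $x_J$ is the subvector and $B_J$ the principal submatrix on $J$. The letter $C$ denotes an absolute constant. As in [S], $\lesssim$ hides logarithmic factors.

### 1.1. Prior Art

The closest proofs are those of [S] and its revised version (Sun et al., 2021). Both use Bernstein-type concentration, which [S] takes from Tripuraneni et al. (2021). Jin et al. (2024) estimate the task covariance for generalized ridge regression. Niu et al. (2024) and Cai et al. (2026) obtain sharp rates for subspace recovery. These three papers analyze other estimators.

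Our tools are classical. Symmetrization, Khintchine's inequality and Kahane's contraction principle can be found in Ledoux and Talagrand (1991). The first two combine into the Marcinkiewicz–Zygmund inequality. The comparison of two minimizers in Section B also appears in [S], and our bound on the denominator of the risk is the argument of Bhatia and Davis (2000).

Lemma 2, used only for Q2, is a version of the covariance bound of Koltchinskii and Lounici (2017). Its proof adapts that of Zhivotovskiy (2021), who builds on work of Catoni and Giulini. We replace his entropy calculation by the Gaussian shift familiar from the proof of the dual Sudakov inequality. Our contribution is the reduction of the meta-learning theorems to these elementary facts.

## 2. Problem Setup

**Definition 1 (Tasks and data).** Draw tasks $\beta_i\sim\mathcal N(0,\Sigma_\beta)$ in $\mathbb R^d$, features $x_{ij}\sim\mathcal N(0,\Sigma_X)$ and noise $\varepsilon_{ij}\sim\mathcal N(0,\sigma^2)$, all independently, for $i\le n_{\rm task}$ and $j\le n_{\rm spt}$. The labels are $y_{ij}=x_{ij}^\top\beta_i+\varepsilon_{ij}$. As in [S], $n_{\rm spt}$ is even and $\|\Sigma_X\|,\|\Sigma_\beta\|\ge1$. Put
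$$n_{\rm tot}=n_{\rm task}n_{\rm spt},\qquad v=\mathbb E y_{ij}^2=\operatorname{tr}(\Sigma_\beta\Sigma_X)+\sigma^2 .$$

**Definition 2 (Moment estimator).** Within each task, pair sample $j$ with sample $j+n_{\rm spt}/2$. List the $N=n_{\rm tot}/2$ pairs as $(x_k,y_k),(x_k',y_k')$ and set
$$Z_k=y_ky_k'\,x_kx_k'^\top,\qquad \hat M=\frac1{N}\sum_{k=1}^N\frac{Z_k+Z_k^\top}{2},\qquad M=\Sigma_X\Sigma_\beta\Sigma_X,\qquad \Delta=\hat M-M .$$

This is (S3.1), normalized to have the mean $M$ asserted there. The printed prefactor $2/n_{\rm spt}^2$ should read $1/n_{\rm spt}$.

The end-to-end guarantee assumes $\Sigma_X=I$. In that case we choose coordinates with $\Sigma_\beta=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$ and write
$$\tau_q=\sum_{j\le q}\lambda_j,\qquad \sigma_q^2=\sigma^2+\sum_{j>q}\lambda_j .$$
Let $n=n_{\rm fs}$ be the few-shot sample size. In [S], a representation with weights $\Lambda_1,\dots,\Lambda_R$ is encoded by $\theta_j=\xi\Lambda_j^2/(1+\xi\Lambda_j^2)$, where $\xi$ is fixed by $\sum_j\theta_j=n$. We store the $\theta_j$ as eigenvalues of a matrix $\Theta$ whose eigenvectors are the weighted directions.

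**Definition 3 (Representations and risk).** Fix $n<R\le q\le d$ and $0<\underline\theta<n/R$. Put $\bar\theta=1-(R-n)\underline\theta/n$ and $Q=\{1,\dots,q\}$. Let $\mathcal D$ be the set of $q\times q$ matrices
$$\operatorname{diag}(\theta_1,\dots,\theta_R,0,\dots,0),\qquad \underline\theta\le\theta_j\le\bar\theta,\qquad \sum_j\theta_j=n,$$
and let $\mathcal O$ be the set of their orthogonal conjugates. The risk of $\Theta\in\mathcal O$ under task covariance $B$ is
$$f(\Theta;B)=\frac{\frac nq\operatorname{tr}\big((I-\Theta)^2B_Q\big)+\sigma_q^2|\Theta|^2}{n-|\Theta|^2}.\tag{2.1}$$
For $\mathcal A\in\{\mathcal D,\mathcal O\}$, let $\hat\Theta$ be any minimizer of $f(\cdot\,;\hat M)$ over $\mathcal A$. Its excess risk is
$$\operatorname{Ex}(\mathcal A)=f(\hat\Theta;\Sigma_\beta)-\min_{\Theta\in\mathcal A}f(\Theta;\Sigma_\beta).$$

The setting of S-Theorem 4 is $\mathcal A=\mathcal D$ and $q=R$. Indeed, [S] searches over diagonal representations in a shared eigenbasis (S-Section 3.2.1). It treats $R<d$ as an $R$-dimensional problem with noise variance $\sigma_R^2$, and its proof constrains both minimizers by $\underline\theta$ (S-Section B.4). The choice $\mathcal A=\mathcal O$, $q=d$ goes further: the learner selects the subspace and its basis from $\hat M$, with no knowledge of $\Sigma_\beta$.

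Formula (2.1) is the asymptotic risk of S-Definition 5, with its normalization. This is the quantity that S-Theorems 3 and 4 bound. Its interpretation as a limit of prediction errors is a separate statement in [S], which we neither use nor reprove.

## 3. Main Results

Let $\mathcal S=\max\{\|\Sigma_X\|,\|\Sigma_\beta\|\}$, and let $\mathcal T_X,\mathcal T_\beta,\mathcal T_{\beta,X}$ be the traces of $\Sigma_X$, $\Sigma_\beta$ and $\Sigma_\beta\Sigma_X$. The results of [S] are stated in terms of
$$\mathcal E(\Sigma_X,\Sigma_\beta,\sigma)=\sqrt{\frac{\mathcal S\mathcal T_{\beta,X}^2\mathcal T_X}{n_{\rm tot}}}+\sigma\sqrt{\frac{\mathcal S(\mathcal T_{\beta,X}+\sigma^2\mathcal T_\beta)}{n_{\rm tot}}}+\mathcal S^2\sqrt{\frac{\mathcal S\mathcal T_\beta}{n_{\rm task}}}.$$
We write $\mathcal E'$ for the same expression with $\sigma^2\mathcal T_X$ in place of $\sigma^2\mathcal T_\beta$. This is the form that appears in the appendix of [S] (S-Theorem 5).

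### 3.1. Representation learning

The end-to-end guarantee needs only the following estimate.

**Lemma 1.** *Let $\Sigma_X=I$. For every $J\subseteq\{1,\dots,d\}$ and $p\ge2$,*
$$[\Delta_J]_p\le 200\,p^{7/2}\sum_{j\in J}\left(\frac{v}{\sqrt{n_{\rm tot}}}+\frac{\lambda_j}{\sqrt{n_{\rm task}}}\right).$$

The operator norm remains useful for subspace recovery. Put
$$\Psi(\Sigma,m)=\sqrt{\frac{\|\Sigma\|\operatorname{tr}\Sigma}{m}}+\frac{\operatorname{tr}\Sigma}{m}.$$

**Theorem 1.** *Let $\Sigma_X,\Sigma_\beta$ be arbitrary, $0<\delta<1$ and $L=2+\log(n_{\rm tot}/\delta)$. With probability at least $1-\delta$,*
$$\|\hat M-M\|\le CL^3\,v\,\Psi(\Sigma_X,n_{\rm tot})+CL\,\Psi(M,n_{\rm task}).\tag{3.1}$$
*In particular, suppose that*
$$n_{\rm tot}\ge\mathcal T_X/\mathcal S\qquad\text{and}\qquad n_{\rm task}\ge\mathcal T_\beta/\mathcal S.\tag{3.2}$$
*Then $\|\hat M-M\|\lesssim\mathcal E'$ with probability at least $1-(n_{\rm tot}\mathcal T_\beta)^{-10}$.*

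**Remark 1.** S-Theorem 1 is printed with $\mathcal E$ and without (3.2). In that form it is false: Section A.4 shows that it fails if any one of these three changes is omitted. The changes cost little. We have $\mathcal E'\le2\mathcal E$ whenever $\sigma^2\le\mathcal T_{\beta,X}$. If (3.2) fails, then $\mathcal E\ge\|M\|$, which is the error of the zero estimator. Up to logarithms, (3.1) also implies the bound on $\|\hat M-M\|$ assembled in the appendix of [S] from S-Theorem 5 and S-Corollary 1.

### 3.2. Few-shot learning

Define
$$\kappa=\frac{n^2}{(R-n)(2n-R\underline\theta)\underline\theta},\qquad \eta=\frac{v}{\sqrt{n_{\rm tot}}}+\frac{\tau_R/R}{\sqrt{n_{\rm task}}}.$$

**Theorem 2 (End-to-end guarantee).** *Let $\Sigma_X=I$ and $0<\delta<1$. For all sample sizes, each of the following holds with probability at least $1-\delta$:*
$$\operatorname{Ex}(\mathcal D)\le C\log^{7/2}(e/\delta)\,\kappa\,\eta,\qquad\quad \operatorname{Ex}(\mathcal O)\le C\log^{7/2}(e/\delta)\,\kappa\sqrt n\,\eta .$$

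**Corollary 1 (S-Theorem 4).** *Let $\Sigma_X=I$ and $\Sigma_{\beta_R}=\operatorname{diag}(\lambda_1,\dots,\lambda_R,0,\dots,0)$. With probability at least $1-(n_{\rm tot}\mathcal T_\beta)^{-10}$,*
$$\operatorname{Ex}(\mathcal D)\lesssim\frac{n^2\;\mathcal E(I,\Sigma_{\beta_R},\sigma_R)}{(R-n)(2n-R\underline\theta)\underline\theta}.$$
*The same holds for $\operatorname{Ex}(\mathcal O)$ with $\mathcal E'$ in place of $\mathcal E$.*

**Remark 2.** The displayed bound has the printed $\mathcal E$ and no sample size condition, so the defects of S-Theorem 1 do not carry over to the main theorem. The case $R=d$ is the second display of S-Theorem 4. Theorem 2 is stronger than the corollary: the first term of $\mathcal E$ contains a factor $\sqrt d$ that is absent from $\eta$.

## 4. Conclusion

The few-shot risk depends on the estimation error only through a normalized trace. Bounding that trace directly reduces the end-to-end guarantee to moments of averages, with no truncation, matrix variance or matrix concentration inequality. The operator norm bound is a separate fact, and it follows from contraction and one Gaussian estimate.

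## References

[S] Sun, Y., Gulluk, H. I., Narang, A., Oymak, S., and Fazel, M. Towards sample-efficient overparameterized meta-learning. Manuscript. All S-numbers refer to this version.

Bhatia, R. and Davis, C. A better bound on the variance. *American Mathematical Monthly*, 107(4):353–357, 2000.

Cai, T., Chakraborty, A., and Kpotufe, S. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

Jin, Y., Balasubramanian, K., and Paul, D. Meta-learning with generalized ridge regression: High-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720, 2024.

Koltchinskii, V. and Lounici, K. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133, 2017.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Niu, X., Su, L., Xu, J., and Yang, P. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.

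Sun, Y., Narang, A., Gulluk, H. I., Oymak, S., and Fazel, M. Towards sample-efficient overparameterized meta-learning. In *NeurIPS*, 2021. arXiv:2201.06142.

Tripuraneni, N., Jin, C., and Jordan, M. I. Provable meta-learning of linear representations. In *ICML*, 2021. arXiv:2002.11684.

Zhivotovskiy, N. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

## Organization of the appendix

- Sections A.1, A.2 and B prove the main theorem.
- Section A.3 proves the operator norm bound, and Section A.4 gives the counterexamples. Section B uses neither.

## A. Analysis of the MoM estimator

Throughout, $p\ge2$, and $s_1,s_2,\dots$ are independent uniform signs, independent of the data.

### A.1. Moments and symmetrization

If $\xi$ is a centered Gaussian vector, or a sum $\sum_ks_kz_k$ with fixed vectors $z_k$, then
$$[\xi]_p\le\sqrt p\,[\xi]_2.\tag{A.1}$$
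For scalars these are the Gaussian moment bound and Khintchine's inequality. The vector case follows from $[\xi]_p^2=[\sum_j\xi_j^2]_{p/2}\le\sum_j[\xi_j]_p^2$.

A label $y$ is centered Gaussian given its task $\beta$. Applying (A.1) first to $y$ and then to $\Sigma_X^{1/2}\beta$ gives
$$[y]_p^2\le p\,[\beta^\top\Sigma_X\beta+\sigma^2]_{p/2}\le p^2v.\tag{A.2}$$

For independent $V_k$ and a seminorm $\nu$, the symmetrization inequality reads
$$\Big[\nu\Big(\sum_k(V_k-\mathbb EV_k)\Big)\Big]_p\le2\Big[\nu\Big(\sum_ks_kV_k\Big)\Big]_p .$$
To prove it, replace $\mathbb EV_k$ by an independent copy of $V_k$ using Jensen's inequality, attach signs to the symmetric differences, and use the triangle inequality.

Put $b_i=\Sigma_X\beta_i\sim\mathcal N(0,M)$. Given the tasks, the $Z_k$ are independent, and their average has mean $\bar M=n_{\rm task}^{-1}\sum_ib_ib_i^\top$. Symmetrize $N^{-1}\sum_kZ_k-\bar M$ conditionally on the tasks, and then symmetrize $\bar M-M$. For every seminorm $\nu$ invariant under transposition, this yields
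$$[\nu(\Delta)]_p\le\frac2N\Big[\nu\Big(\sum_ks_kZ_k\Big)\Big]_p+\frac2{n_{\rm task}}\Big[\nu\Big(\sum_is_ib_ib_i^\top\Big)\Big]_p.\tag{A.3}$$

### A.2. Proof of Lemma 1

Let $V_1,\dots,V_m$ be identically distributed random matrices, independent of the signs but possibly dependent on each other. By (A.1) and the triangle inequality in $L^{p/2}$,
$$\Big[\sum_ks_kV_k\Big]_p^2\le p\Big[\sum_k|V_k|^2\Big]_{p/2}\le pm\,[V_1]_p^2.$$
Hence (A.3), with $\nu(B)=|B_J|$ and $b_i=\beta_i$, gives
$$[\Delta_J]_p\le2\sqrt{\frac pN}\;[(Z_1)_J]_p+2\sqrt{\frac p{n_{\rm task}}}\;[\beta_J\beta_J^\top]_p .$$
By Hölder's inequality, (A.1) and (A.2),
$$[(Z_1)_J]_p\le[y]_{4p}^2[x_J]_{4p}^2\le64p^3v\cdot\#J,\qquad [\beta_J\beta_J^\top]_p=[\beta_J]_{2p}^2\le2p\sum_{j\in J}\lambda_j.\tag{A.4}$$
Since $N=n_{\rm tot}/2$ and $128\sqrt2<200$, the lemma follows. ∎

### A.3. The operator norm

**Lemma 2.** *Let $(a_k,a_k')$, $k\le m$, be independent pairs, independent of the signs. Suppose each vector has law $\mathcal N(0,\Sigma)$, with arbitrary dependence inside a pair. Then $W=\sum_ks_ka_ka_k'^\top$ satisfies*
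$$\big[\|W\|\big]_p\le108\,p\,m\,\Psi(\Sigma,m).$$

**Proof.** The case $\Sigma=0$ is trivial, so scale to $\|\Sigma\|=1$ and put $r=\operatorname{tr}\Sigma\ge1$. Let $g,h\sim\mathcal N(0,I/r)$ be independent, and let $K_t=\{z:|\Sigma^{1/2}z|\le t\}$. Markov's inequality gives $\mathbb P(g\in K_2)\ge3/4$.

Fix a matrix $B$ and unit vectors $u,u'$ with $u^\top Bu'=\|B\|$. Both $u+K_2$ and $u'+K_2$ lie in $K_3$. Shifting the Gaussian densities therefore gives
$$\mathbb E\,e^{g^\top Bh}\mathbf 1_{\{g,h\in K_3\}}\ \ge\ \mathbb E\,e^{(u+g)^\top B(u'+h)-ru^\top g-ru'^\top h-r}\,\mathbf 1_{\{g,h\in K_2\}}\ \ge\ \tfrac9{16}\,e^{\|B\|-r}.\tag{A.5}$$
The last step is Jensen's inequality: conditioned on lying in $K_2$, the vectors $g,h$ remain independent and centered.

Now fix $g,h\in K_3$. Then $a_k^\top g$ and $a_k'^\top h$ are centered Gaussians of variance at most $9$. By Cauchy–Schwarz, the $2j$-th moment of their product is at most $9^{2j}(4j-1)!!\le18^{2j}(2j)!$. The sign $s_k$ cancels the odd moments, so for $0<\mu\le1/2$,
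$$\mathbb E\,e^{\mu g^\top Wh/18}\le\Big(\sum_{j\ge0}\mu^{2j}\Big)^m\le e^{2m\mu^2}.$$
Take $\mu=\frac12\min\{1,\sqrt{r/m}\}$, put $B=\mu W/18$ in (A.5), and average over $W$:
$$\mathbb E\,e^{\mu\|W\|/18}\le\tfrac{16}9e^{r+2m\mu^2}\le e^{3r}.$$
By Jensen's inequality, $t=\mu\|W\|/(54r)$ satisfies $\mathbb Ee^t\le e$. Since $t^p\le(p/e)^pe^t$, we get $[t]_p\le p$. Finally, $54r/\mu=108\max\{r,\sqrt{rm}\}\le108\,m\,\Psi(\Sigma,m)$. ∎

**Proof of Theorem 1.** Take $p=L$ and $Y=\max_k|y_ky_k'|$. Given the data, the function
$$w\longmapsto\mathbb E_s\Big\|\sum_ks_kw_kx_kx_k'^\top\Big\|^p$$
is convex and has the same value at every vertex of $[-Y,Y]^N$. That value therefore bounds it at $w_k=y_ky_k'$. With Cauchy–Schwarz, we obtain
$$\Big[\Big\|\sum_ks_kZ_k\Big\|\Big]_p\le[Y]_{2p}\,\Big[\Big\|\sum_ks_kx_kx_k'^\top\Big\|\Big]_{2p}.$$
By (A.2), $[Y]_{2p}\le N^{1/(2p)}[y]_{4p}^2\le32p^2v$.

Now use (A.3) with $\nu=\|\cdot\|$, and apply Lemma 2 to the pairs $(x_k,x_k')$ and to the pairs $(b_i,b_i)$. This gives
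$$\big[\|\Delta\|\big]_p\le Cp^3v\,\Psi(\Sigma_X,n_{\rm tot})+Cp\,\Psi(M,n_{\rm task}).$$
Markov's inequality $\mathbb P(|\xi|>e[\xi]_p)\le e^{-p}$ proves (3.1).

For the second assertion, note that $\|M\|\le\mathcal S^3$ and $\operatorname{tr}M\le\mathcal S^2\mathcal T_\beta$. Under (3.2),
$$\Psi(\Sigma_X,n_{\rm tot})\le2\sqrt{\mathcal S\mathcal T_X/n_{\rm tot}},\qquad \Psi(M,n_{\rm task})\le2\mathcal S^2\sqrt{\mathcal S\mathcal T_\beta/n_{\rm task}}.$$
Substitute $v=\mathcal T_{\beta,X}+\sigma^2$ and $\delta=(n_{\rm tot}\mathcal T_\beta)^{-10}$. ∎

### A.4. Why S-Theorem 1 needs correcting

Let $\Sigma_X=I_d$ and $d\to\infty$. In each example all parameters are polynomial in $d$ and the proposed bound is $O(\sqrt d)$, yet $\|\Delta\|\ge d^{2/3}$ with probability tending to one.

1. *$\mathcal E'$ cannot be replaced by $\mathcal E$.* Take $\Sigma_\beta=e_1e_1^\top$, $\sigma^2=n_{\rm task}=d$ and $n_{\rm spt}=2$. Then (3.2) holds and $\mathcal E=O(\sqrt d)$. Condition on the labels and the last feature coordinates. The entries $\Delta_{jd}$, $1<j<d$, are then independent centered Gaussians with variance
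$$\frac1{4d^2}\sum_k(y_ky_k')^2\big((e_d^\top x_k)^2+(e_d^\top x_k')^2\big).$$
By Chebyshev's inequality this is $(1+o_{\mathbb P}(1))\,d/2$. So $|\Delta e_d|\ge d/2$ with probability tending to one.

2. *The first condition in (3.2) cannot be dropped.* Take $\Sigma_\beta=e_1e_1^\top$, $\sigma=n_{\rm task}=1$ and $n_{\rm spt}=2$. Then $\mathcal E'=O(\sqrt d)$, while $\|\hat M\|\ge\frac12|y_1y_1'||x_1||x_1'|$. Here $|x_1||x_1'|/d\to1$ in probability. The law of $y_1y_1'$ does not depend on $d$ and has no atom at zero.

3. *The second condition cannot be dropped.* Take $\Sigma_\beta=I_d$, $\sigma=n_{\rm task}=1$ and $n_{\rm spt}=2d^4$. Again $\mathcal E'=O(\sqrt d)$. Conditional independence and (A.4) give $\mathbb E|\hat M-\beta_1\beta_1^\top|^2\le[Z_1]_2^2/N=O(1)$. Hence $\|\Delta\|=(1+o_{\mathbb P}(1))\,d$.

## B. Analysis of the learned representation

### B.1. Proof of Theorem 2

For $\Theta\in\mathcal O$, sum the inequalities $(\theta_j-\underline\theta)(\bar\theta-\theta_j)\ge0$ over $j\le R$ to get
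$$|\Theta|^2\le(\underline\theta+\bar\theta)n-R\underline\theta\bar\theta=n-n/\kappa .$$
So the denominator in (2.1) is at least $n/\kappa$.

Minimizing $f(\cdot\,;\hat M)$ in place of $f(\cdot\,;\Sigma_\beta)$ costs at most twice the uniform distance between the two functions. Therefore
$$\operatorname{Ex}(\mathcal A)\le\frac{2\kappa}q\,\sup_{\Theta\in\mathcal A}\big|\operatorname{tr}\big((I-\Theta)^2\Delta_Q\big)\big|.$$
For $\Theta\in\mathcal D$, the matrix $(I-\Theta)^2$ is diagonal with entries in $[0,1]$. For $\Theta\in\mathcal O$, write $(I-\Theta)^2=I-(2\Theta-\Theta^2)$ and use Cauchy–Schwarz with $|2\Theta-\Theta^2|\le2|\Theta|\le2\sqrt n$. This gives
$$\operatorname{Ex}(\mathcal D)\le\frac{2\kappa}q\sum_{j\le q}|\Delta_{jj}|,\qquad \operatorname{Ex}(\mathcal O)\le\frac{2\kappa}q\Big(\sum_{j\le q}|\Delta_{jj}|+2\sqrt n\,|\Delta_Q|\Big).$$

Since the $\lambda_j$ are nonincreasing, $\tau_q/q\le\tau_R/R$. Apply Lemma 1 to each singleton in $Q$ and to $Q$ itself. Both $\sum_{j\le q}|\Delta_{jj}|$ and $|\Delta_Q|$ then have $L^p$ norm at most $200p^{7/2}q\eta$. Markov's inequality $\mathbb P(|\xi|>e[\xi]_p)\le e^{-p}$ with $p=2+\log(1/\delta)$ finishes the proof. ∎

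### B.2. Proof of Corollary 1

Apply Theorem 2 with $\delta=(n_{\rm tot}\operatorname{tr}\Sigma_\beta)^{-10}$. We have $v=\tau_R+\sigma_R^2$, $\mathcal S=\lambda_1\ge1$ and $1\le\tau_R\le R\mathcal S$. The three terms of $\mathcal E(I,\Sigma_{\beta_R},\sigma_R)$ are therefore at least
$$\frac{\tau_R\sqrt R}{\sqrt{n_{\rm tot}}},\qquad \frac{\sigma_R^2}{\sqrt{n_{\rm tot}}},\qquad \frac{\tau_R}{\sqrt{R\,n_{\rm task}}},$$
so $\eta\le\mathcal E$. For $\mathcal E'$, the middle lower bound gains a factor $\sqrt R$, so $\sqrt n\,\eta\le\sqrt R\,\eta\le\mathcal E'$.

Display (S3.14) puts the variance $\sigma_R^2$, rather than $\sigma_R$, in the last argument of $\mathcal E$. The corollary holds under that reading too. If $\sigma_R\ge1$, the change only enlarges $\mathcal E$ and $\mathcal E'$. If $\sigma_R<1$, then $v\le2\tau_R$ and the middle term is not needed. ∎
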